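# Correct and Cheap Pure Gradients for a First-order Array Language: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huot and Shaikhha define a purely functional reverse-mode transformation for a first-order language with `map2` and `reduce`. They state that it computes gradients, and that after partial evaluation it costs at most $4\cdot3^p$ times the source program, where $p$ is the nesting depth of array operations. We give elementary proofs of the first claim and of a corrected form of the second.

Once a few misprints in the rules are fixed, correctness is one induction, with no intermediate language or category theory. For the cost, we run the transformation at compile time and keep cotangents as lists of unsummed terms. We use their cost model, adding its four counters and pricing every binary primitive like `+` and `*`. The resulting program costs at most $5p+7$ times the source, plus a term linear in the input size. This factor is at most $4\cdot3^p$ for all $p\ge1$. Examples show that the bound as printed is false, in particular at $p=0$.

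## 1 Introduction

Reverse-mode automatic differentiation (AD) computes the gradient of a function $\mathbb R^n\to\mathbb R$ at a small multiple of the cost of the function. Implementations usually accumulate derivatives in mutable cells. Huot and Shaikhha [1] avoid mutation, for a language with arrays, by passing continuations.

Their main result has two parts: the transformation is correct [1, §6.4], and its output is cheap [1, §5.3]. The correctness proof passes through two intermediate languages, multicategories, concategories and diffeological spaces. The cost bound has a proof sketch. This paper treats both parts using only the chain rule and a count.

### 1.1 Examples

**Example 1.1 (Sharing).** For `let w = x*y in w * sin w`, the partial evaluator of §4.1 produces the following code, with the derivatives of primitives written out.

```
let w = x*y in let s = sin w in let r = w*s in
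let r' = 1 in let s' = w*r' in let w' = s*r' + cos(w)*s' in
⟨y*w', x*w'⟩
```

The two uses of `w` contribute one term each. The terms wait in a compile-time list and are added when the backward pass reaches the definition of `w`.

**Example 1.2 (Arrays).** Consider `reduce + 0 (map2 (x,y. k*x) A A)`. The backward step for `map2` builds one array with entries $\langle A[i],k\rangle$. The sum of its first column is the derivative in `k`, and its second column is the derivative in `A`. No other variable gets a column, however large the context is.

### 1.2 Contributions

- We prove the correctness theorem of [1] for its own transformation, with misprints fixed, by one induction (§5).
- We give a partial evaluator that keeps zeros symbolic. With the cost conventions of §4.2, its output $G$ satisfies $C(G)\le(5p+7)\,C(e)+8|\Gamma|$, where $|\Gamma|$ is the input size (§4). For $p\ge1$ this gives the factor $4\cdot3^p$ of [1], and improves it when $p\ge2$.
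- For $p=0$ our factor is 7, not 4. We show that the printed bound fails there, and that it also fails without an input-size term or with the partial evaluator of [1] (§6).

## 2 Reverse-mode Automatic Differentiation

Let $f$ be a smooth map with Jacobian $J$ at a point. Reverse mode sends a vector $z$ at the output, called a *cotangent*, to $J^{\mathsf T}z$ at the input. For real-valued $f$ and $z=1$, this is the gradient. Our proofs rest on three observations.

**Insight 1.** In [1], a continuation $Y$ is always turned into $(\delta,z)\mapsto Y(\delta+J^{\mathsf T}z)$. This formula can serve directly as the induction hypothesis.

**Insight 2.** Variables, bindings and pairs only route cotangents. If a cotangent is a list of terms, all routing can be done at compile time.

**Insight 3.** Each term in such a list is summed at most once. Its addition can therefore be charged to the operation that created it.

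## 3 Pure reverse-mode differentiation

We recall the languages and the transformation of [1].

### 3.1 Source Language

```
T ::= ℝ | T × T | A[n]
e ::= x | c | let x = e in e | ⟨e,e⟩ | π1 e | π2 e | op1 e | e op2 e
    | map2 (x,y.b) e e | reduce (x,y.b) e e
```

Here `A[n]` is the type of real arrays of length $n$. The primitives `op1` and `op2` are smooth and total, and include `+` and `*`. A *body* $b$ is a real-valued term with real parameters $x,y$.

`map2` applies its body entrywise to two arrays of length $n$, and this body may use the surrounding context. `reduce` folds an array from the left, starting from an initial value. Its body uses only $x,y$, is associative, and has a two-sided unit $\varepsilon$. The language has no array literals, so a `reduce` body contains no array operations.

An environment is *admissible* for $e$ if every `reduce` met in evaluating $e$ starts from the unit of its body. As in [1], initial values are required to be units: a *program* is a term $\Gamma\vdash e:\mathbb R$ for which all environments are admissible.

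We take $n\ge1$ in every array operation. When $n=0$, either operation can be replaced by its first argument, which preserves the value and does not increase the cost.

The nesting depth $\mathrm{nest}(e)$ is the length of the longest chain of array operations in $e$, each lying in the body of the previous one.

### 3.2 Target Language

The target adds functions, tuples with projections, and the derivatives `∂op1`, `∂₁op2`, `∂₂op2` of the primitives. It also has the following operations on an array $A$ of length $n$:

- `scanl (x,y.b) a A` is $[s_0,\dots,s_n]$, where $s_0=a$ and $s_i=b(s_{i-1},A[i])$.
- `scanr (x,y.b) a A` is $[t_0,\dots,t_n]$, where $t_n=a$ and $t_{i-1}=b(t_i,A[i])$.
- `shift1L A` drops the first entry, and `shift1R A` drops the last.

Entries of target arrays may be tuples or arrays. The `map2` rule of [1] already requires this. We write `0` and `⊕` for componentwise zero and addition, and `map (h.t) H` for `map2 (h,h'.t) H H`.

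### 3.3 The reverse-mode macro

Given $\Gamma\vdash e:T$ and a continuation $Y:\Gamma\to\rho$, the macro produces a term of type $T\times(\Gamma\times T\to\rho)$. The gradient term is
$$\nabla_\Gamma e=\pi_2\big(D[\Gamma;\mathrm{id}](e)\big)(0,1).$$

In Figure 1, `[x]z` has `z` in the position of `x` and zeros elsewhere. The symbol $\omega$ ranges over all constructs other than variables and `let`. For a body, `∇Γ b`, `∇x b` and `∇y b` are the blocks of its gradient term.

```
D[Γ;Y](x) = ⟨x, fun (δ,z) → Y(δ ⊕ [x]z)⟩

D[Γ;Y](let x = e1 in e2) =
    let x,Y1 = D[Γ;Y](e1) in let r,Y2 = D[Γ,x;Y1](e2) in
    ⟨r, fun (δ,z) → Y2(δ,0,z)⟩

D[Γ;Y](ω(e1,…,ek)) =                               (k ≤ 2, Y0 = Y)
    let a1,Y1 = D[Γ;Y](e1) in              if k ≥ 1
    let a2,Y2 = D[Γ,a1;Y1](e2) in          if k = 2
    ⟨ω(a1,…,ak), fun (δ,z) → Yk(δ ⊕ g, z1,…,zk)⟩

where g = 0 except for map2, and:

⟨a1,a2⟩        z1 = π1 z,  z2 = π2 z
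π1 a1, π2 a1   z1 = ⟨z,0⟩, respectively ⟨0,z⟩
op1 a1         z1 = ∂op1(a1) * z
a1 op2 a2      zi = ∂ᵢop2(a1,a2) * z
map2           g  = reduce ⊕ 0 (map2 * z (map2 (x,y.∇Γ b) a1 a2))
               z1 = map2 * (map2 (x,y.∇x b) a1 a2) z
               z2 = map2 * (map2 (x,y.∇y b) a1 a2) z
reduce         z1 = 0
               z2 = map2 (q,t. q*t*z) Q (scanr * 1 (shift1L P))
               with s = shift1R (scanl (x,y.b) a1 a2)
                    P = map2 (x,y.∇x b) s a2
                    Q = map2 (x,y.∇y b) s a2
```

*Figure 1. The macro of [1, Fig. 5], with its operator rules grouped into one scheme.*

We have fixed two kinds of misprint. The printed rules for pairs, projections and `op1` call `Y` where typing requires `Yk`. The printed rule for `reduce` omits `z1 = 0`, which does appear in Example 3.1 of [1]. We also compute the auxiliary arrays of `reduce` inside the continuation, which changes no value.

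## 4 Complexity analysis

### 4.1 Partial evaluation

A *leaf* of a type or context is an occurrence of `ℝ` or `A[m]` in it. An *atom* is a constant, or a variable of one of these types. An *operation* is an occurrence of `op1`, `op2`, `map2` or `reduce`.

We run the macro at compile time. A value is represented by one atom per leaf. A cotangent is represented by one list of terms per leaf, and we call these terms *contributions*. A nonempty list `L` stands for its sum `ΣL`, written with `+` or `map2 +`. The empty list stands for zero, and `⊕` is concatenation.

With this representation, continuation calls and the rules for variables, constants, `let`, pairs and projections need no code. By inspection of Figure 1, they move, concatenate or drop lists and never copy one. Each continuation is called once. Only operations emit code, in a single sequence of `let` bindings with fresh names.

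For a real-valued term $b$ and an atom $z$, run $D[\ldots;\mathrm{id}](b)$ and call the resulting continuation on $(0,[z])$. Let $L_u$ be the final list at the leaf $u$ of the context. We define:

- $U$, the set of leaves $u$ with $L_u$ nonempty;
- `Fwd(b)`, the forward bindings followed by the result atom;
- `Back(b,z)`, the forward and backward bindings followed by the tuple $\langle\Sigma L_u\rangle_{u\in U}$.

On the way forward, an operation with argument atoms `a1,a2` emits `let v = ω(a1,a2)`, with any body `b` replaced by `Fwd(b)`.

On the way back, it receives one list `L`. If `L` is empty, it emits nothing and creates no contribution. Otherwise it follows Figure 2. There `U` belongs to the body, `H_u` is the column `map (h. π_u h) H`, and `0_u` is `0` or `map (x.0) a` for the atom `a` at the leaf `u`.

```
op1      emit  let z = ΣL
         z1 = [∂op1(a1) * z]

op2      emit  let z = ΣL
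         zi = [∂ᵢop2(a1,a2) * z]

map2     emit  let H = map2 (q,z. let x = π1 q in let y = π2 q in Back(b,z))
                            (map2 (x,y.⟨x,y⟩) a1 a2) (ΣL)
         z1 = [H_x] if x ∈ U,     z2 = [H_y] if y ∈ U
         g at u = [reduce ⊕ 0_u H_u]  for each leaf u ∈ U of Γ

reduce   emit  let H = map2 (x,y. Back(b,1))
                            (shift1R (scanl (x,y.Fwd(b)) a1 a2)) a2
         z2 = [map2 * H_y (shift1L (scanr * (ΣL) H_x))]
```

*Figure 2. Backward steps. Lists that are not mentioned are empty.*

For a `reduce` body we always have $U=\{x,y\}$. This is part of Proposition 5.3, whose proof does not use costs. A contribution mentions only variables bound earlier, so it is in scope wherever it is summed.

The partially evaluated gradient $G$ of a program $\Gamma\vdash e:\mathbb R$ has three parts:

1. Projections that unpack the inputs of pair type.
2. The bindings of `Back(e,1)`.
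3. A tuple shaped like $\Gamma$, with $\Sigma L_u$ at $u\in U$ and $0_u$ elsewhere.

It contains no function values and no mutation.

### 4.2 Cost model

The model of [1, §5.2] counts moves, additions, multiplications and nonlinear operations. Let $C$ be the sum of the four counters. The only binary primitives priced in [1] are `+` and `*`, and we give every binary primitive their price. A term then costs the sum of the costs of its arguments, plus the following amount.

| Construct | Own cost |
|---|---|
| tuple | $0$ |
| variable, constant, `let`, projection | $1$ |
| `op1` | $3$ |
| `op2` | $4$ |
| `map2`, `reduce` on length $n$ | $n(C(b)+2)$ |
| `scanl`, `scanr` on length $n$ | $n(C(b)+3)$ |
| shift from length $n+1$ | $n$ |

The size $|\Gamma|$ counts $1$ for each real leaf and $m+1$ for each leaf `A[m]`.

### 4.3 Cheap gradient principle

Give each leaf two weights, extended additively to sets of leaves:
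$$\alpha(\mathbb R)=4,\quad \alpha(A[m])=8m,\qquad \sigma(\mathbb R)=15,\quad\sigma(A[m])=11m+12 .$$
The weight $\alpha$ is the cost of one addition. The weight $\sigma$ will bound the further cost, per iteration, of giving the leaf a column.

The *price* of a contribution $t$ at a leaf $u$ is $C(t)+\alpha(u)$. The price of a list is the sum of the prices of its members. Adding $k$ terms takes $k-1$ additions, so a nonempty list satisfies
$$C(\Sigma L)=\mathrm{price}(L)-\alpha(u).\tag{1}$$

**Lemma 4.1.** *Let $e$ be a real-valued term with $\mathrm{nest}(e)\le p$. Put $w=C(e)-1$ and $K=5p+7$. Then*
$$C(\mathrm{Fwd}(e))\le2w+1,\qquad \sigma(U)\le3w+15,\qquad C(\mathrm{Back}(e,z))+\alpha(U)\le Kw+5 .$$

*Proof.* We use induction on $p$. To each operation of $e$ that is not inside a body, attach four numbers:

- $W$ is its own cost, plus $1$ if it has two arguments.
- $F$ is the cost of its forward binding.
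- $S$ is the total $\sigma$ of the contributions it creates, minus $\sigma$ of its result.
- $B$ is $F$, plus the cost of its backward binding, plus the prices of the contributions it creates, minus the price of `L`. By (1), we compute $B$ by counting the single occurrence of `ΣL` as $-\alpha$.

If `L` is empty, put $S=0$ and $B=F$.

View $e$ as a syntax tree, without entering bodies. It has one more occurrence of a variable or constant than it has nodes with two children. Each such occurrence costs $1$, so $\sum W\le w$.

Now follow the current cotangent through the backward pass. Track its total price and the total $\sigma$ of its nonempty lists. These start at $5$ and $15$, and moving, concatenating or dropping lists increases neither. They end at $\sum_{u\in U}C(\Sigma L_u)+\alpha(U)$ and $\sigma(U)$. Hence
$$C(\mathrm{Fwd}(e))=1+\sum F,\qquad\sigma(U)\le15+\sum S,\qquad C(\mathrm{Back}(e,z))+\alpha(U)\le5+\sum B .$$
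It suffices to show, for each operation, that
$$F\le2W,\qquad S\le3W,\qquad B\le KW.\tag{2}$$
When `L` is empty, the last two inequalities follow from the first. So assume it is nonempty.

**Scalar operations.** Since $K\ge7$, the following values satisfy (2).

| | $W$ | $F$ | $S$ | $B$ |
|---|---|---|---|---|
| `op1` | 3 | 5 | 0 | $5+(1-4)+13=15$ |
| `op2` | 5 | 7 | 15 | $7+(1-4)+2\cdot15=34$ |

**Array operations.** Here $p\ge1$, so $K\ge12$. From now on $w$ and $U$ refer to the body $b$, to which the lemma applies with $K-5$ in place of $K$. We have
$$W=n(w+3)+1,\qquad KW\ge n(Kw+36)+12 .$$

The forward binding satisfies $F\le n(2w+3)+3\le2W$.

To bound $S$, let $j=|U\cap\{x,y\}|$. For `map2`,
$$S=\sigma(U)-15j+(j-1)(11n+12)\le3w+(j-1)(11n-3).$$
For `reduce`, $j=2$ and $S=11n-3$, so the same upper bound holds. If $j\le1$, then $S\le3w\le3W$. If $j=2$, then $30\le\sigma(U)\le3w+15$, so $w\ge5$. Therefore
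$$3W-3w=3(n-1)w+9n+3\ge24n-12\ge11n-3,$$
and again $S\le3W$.

It remains to bound $B$. Note that a column `H_u` costs $4n+2$.

*Case `map2`.* The binding of `H` counts as
$$1+n\big(6+C(\mathrm{Back}(b,z))+2\big)+(4n+2)-8n=n\big(C(\mathrm{Back}(b,z))+4\big)+3 .$$
The contribution arising from $u\in U$ has the following price.

| $u$ | Price |
|---|---|
| $x$ or $y$ | $(4n+2)+8n$ |
| real leaf of $\Gamma$ | $8n+1+(4n+2)+4$ |
| leaf `A[m]` of $\Gamma$ | $n(8m+4)+(3m+2)+(4n+2)+8m$ |

As $n\ge1$, each price is at most $n(\alpha(u)+\sigma(u))$. The induction hypothesis gives
$$\begin{aligned}B&\le n(2w+3)+3+n\big(C(\mathrm{Back}(b,z))+\alpha(U)+\sigma(U)+4\big)+3\\&\le n(Kw+27)+6\le KW.\end{aligned}$$

*Case `reduce`.* Here $\alpha(U)=8$ and $w\ge5$. The binding of `H` costs
$$n\big(C(\mathrm{Back}(b,1))+C(\mathrm{Fwd}(b))+6\big)+4\le n\big((K-3)w+4\big)+4 .$$
The contribution consists of a `map2`, two columns, a shift, a scan and `ΣL`. With its addition, it counts as
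$$8n+2(4n+2)+n+9n-4+8n=34n.$$
Adding $F$ gives
$$B\le n\big((K-1)w+41\big)+7\le n(Kw+36)+7\le KW.\qquad\blacksquare$$

**Theorem 4.2 (Cheap gradient).** *Let $\Gamma\vdash e:\mathbb R$ be a program with $\mathrm{nest}(e)\le p$. The term $G$ of §4.1 computes its gradient, and in the cost model of §4.2,*
$$C(G)\le(5p+7)\,C(e)+8|\Gamma| .$$
*In particular, $C(G)\le4\cdot3^p\,C(e)+8|\Gamma|$ for $p\ge1$. The term $8|\Gamma|$ can be omitted if $\Gamma$ has no pair types and the value of $e$ depends on every variable of $\Gamma$.*

*Proof.* Proposition 5.3 shows that $G$ computes the gradient. By Lemma 4.1, $C(\mathrm{Back}(e,1))\le(5p+7)C(e)$.

The rest of $G$ unpacks inputs and writes zeros. Unpacking takes at most two bindings per leaf, each of cost $3$. A zero costs $1$ or $3m+2$. Together these cost at most $8|\Gamma|$. Under the last hypothesis there is nothing to unpack, and no list $L_u$ is empty, by Proposition 5.3.

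Finally, $5p+7\le4\cdot3^p$ for $p\ge1$. ∎

## 5 Correctness

### 5.1 Denotational semantics

Source types denote Euclidean spaces. Let $[\![e]\!]$ be the evident function, except that each `reduce` starts from its unit $\varepsilon$ whatever initial value is supplied. This function is a composite of smooth maps, and it agrees with evaluation at every admissible environment. For a program it is therefore the usual denotation.

Target terms have their ordinary values, with function types read as sets of functions. We never differentiate a target term, so these sets need no smooth structure.

### 5.2 Correctness theorem

**Lemma 5.1.** *Let $\Gamma\vdash e:T$, let $\gamma$ be admissible for $e$, and let $J$ be the Jacobian of $[\![e]\!]$ at $\gamma$. For every function $Y$, the value of $D[\Gamma;Y](e)$ at $\gamma$ is*
$$\big([\![e]\!](\gamma),\ (\delta,z)\mapsto Y(\delta+J^{\mathsf T}z)\big).$$

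*Proof.* We use induction on $e$. Subterms are evaluated at admissible environments, so the hypothesis applies to them. The first component is then immediate in every case. For a variable, so is the second, since $J^{\mathsf T}z=[x]z$.

For `let x = e1 in e2`, let $J_1$ be the Jacobian of $e_1$. Let $J_\Gamma$ and $J_x$ be the blocks of the Jacobian of $e_2$. Then
$$Y_2(\delta,0,z)=Y_1(\delta+J_\Gamma^{\mathsf T}z,\ J_x^{\mathsf T}z)=Y\big(\delta+(J_\Gamma+J_xJ_1)^{\mathsf T}z\big),$$
and $J=J_\Gamma+J_xJ_1$ by the chain rule.

For $\omega(e_1,\dots,e_k)$, let $J_i$ be the Jacobian of $e_i$. The term $e_2$ does not mention $a_1$, so the hypothesis gives
$$Y_k(\delta+g,z_1,\dots,z_k)=Y\Big(\delta+g+\sum_iJ_i^{\mathsf T}z_i\Big).$$
By the chain rule, it suffices that $(g,z_1,\dots,z_k)$ is the transposed Jacobian of $(\gamma,a)\mapsto\omega(a)$ applied to $z$. This is clear for constants, pairs, projections and scalar operations. For array operations, the hypothesis with $Y=\mathrm{id}$ shows that the gradient term of the body evaluates to its true gradient.

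Entry $i$ of a `map2` is $b(\gamma,a_1[i],a_2[i])$. Writing $b_i$ for $b$ at this point, the transposed Jacobian gives
$$g=\sum_iz[i]\,\nabla_\Gamma b_i,\qquad z_1[i]=z[i]\,\partial_xb_i,\qquad z_2[i]=z[i]\,\partial_yb_i.\tag{3}$$
These are the values in Figure 1.

The result of a `reduce` is $s_n$, where $s_0=\varepsilon$ and $s_i=b(s_{i-1},a_2[i])$. By admissibility, $a_1=\varepsilon$. So $P[i]$ and $Q[i]$ are the two partial derivatives of $b$ at $(s_{i-1},a_2[i])$, and
$$ds_0=0,\qquad ds_i=P[i]\,ds_{i-1}+Q[i]\,da_2[i].$$
Unfolding this recurrence gives
$$g=0,\qquad z_1=0,\qquad z_2[i]=z\,Q[i]\,P[i+1]\cdots P[n].\tag{4}$$
Entry $i$ of `scanr * 1 (shift1L P)` is $P[i+1]\cdots P[n]$, so these too are the values in Figure 1. ∎

**Theorem 5.2 (Correctness).** *For every program $\Gamma\vdash e:\mathbb R$, the term $\nabla_\Gamma e$ denotes $\nabla[\![e]\!]$.*

*Proof.* Take $Y=\mathrm{id}$, $\delta=0$ and $z=1$ in Lemma 5.1. ∎

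**Proposition 5.3 (Partial evaluation is sound).** *Let $e$ be real-valued and $\gamma$ admissible for $e$. Then `Fwd(e)` evaluates to $[\![e]\!](\gamma)$. In `Back(e,z)`, the sum $\Sigma L_u$ evaluates to the $u$-component of $z\,\nabla[\![e]\!](\gamma)$, and this component is zero for $u\notin U$. For a `reduce` body, $U=\{x,y\}$.*

*Proof.* We use induction on $\mathrm{nest}(e)$. Read each atom as its value and each list as its sum. The compile-time run then follows the actual run of the macro step by step, provided that the two agree at each operation. Once this is checked, Lemma 5.1 gives the first two claims.

Forward bindings agree by the hypothesis for bodies. On the way back, if `L` is empty, then the incoming cotangent is zero, and so are $g$ and the $z_i$. Otherwise, scalar operations use the same terms in Figures 1 and 2.

For `map2`, the hypothesis says that `H[i]` holds the components in $U$ of $z[i]\,\nabla b_i$, and that the other components vanish. The contributions therefore evaluate to (3).

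For `reduce`, we have $b(x,\varepsilon)=x$ and $b(\varepsilon,y)=y$, so neither partial derivative of $b$ vanishes identically. The body has no array operations, so the hypothesis applies to it at every environment and gives $U=\{x,y\}$. The two columns of `H` are then $P$ and $Q$. Entry $i$ of the shifted scan is $z\,P[i+1]\cdots P[n]$, so the contribution evaluates to (4). ∎

## 6 Discussion

**The printed bound.** The theorem in [1, §5.3] reads $\mathrm{Cost}(G_0)\le4\cdot3^p\,\mathrm{Cost}(e)$. Here $G_0$ is $\nabla_\Gamma e$ after inlining and forward substitution, and costs are vectors of four counters. The following examples explain the ways in which Theorem 4.2 differs.

1. *An input-size term is needed.* In a context of $m$ reals, $x_1$ costs $1$, while writing its gradient costs at least $m$.

2. *The bound fails for $p=0$.* Let $e$ be `sin` applied $k\ge2$ times to $x$. It has no multiplication and $G_0$ does, so the inequality fails counter by counter. It also fails for the sum. Indeed, $C(e)=3k+1$, while $G_0$ keeps $k-1$ bindings of sines, $k$ cosines and at least $k-1$ products. Thus
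$$C(G_0)\ge5(k-1)+4k+4(k-1)=13k-9,$$
which exceeds $4C(e)$ for $k\ge14$.

3. *Inlining and forward substitution are not enough.* The program `reduce + 0 (map2 * A A)` has $p=1$ and costs $16n+3$. At each of its $n$ entries, the printed `map2` rule builds a gradient with respect to the whole context, including a zero array of length $n$. Hence $C(G_0)=\Omega(n^2)$.

Our partial evaluator avoids the third problem by never writing those zeros. It also evaluates the gradient of a body once per entry, where the macro does so up to three times. This is why the factor is linear in $p$.

**Recovering the constant 4.** For $p=0$, the same count gives the classical constant under more generous conventions. Make atoms, bindings and projections free, and allow only `+` and `*` as binary primitives. Write their contributions as `z` for `+`, and as `a2*z` and `a1*z` for `*`. Then $B$ is $10$, $8$ and $16$ for `op1`, `+` and `*`, against own costs $3$, $4$ and $4$. The initial price of $4$ cancels against $\alpha(U)$, unless $U$ is empty, in which case the gradient is zero. So the factor is 4, apart from writing zero arrays.

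**Scope.** We count sequential work, and we do not bound compilation time or memory. We do not treat the language extensions of [1, §7], and we do not claim that 7 is optimal.

## 7 Related Work

**Correctness of functional reverse mode.** The languages, the macro and the cost table are due to Huot and Shaikhha [1], who build on the backpropagators of Pearlmutter and Siskind [2]. Proving first-order reverse mode correct by the chain rule and induction is standard; see Elliott [3] and Vákár and Smeding [4, §2.3]. Lemma 5.1 observes that this argument applies to the continuation-passing macro as it stands.

**Cheap gradients.** The bound for straight-line scalar programs goes back to Baur and Strassen [5] and Morgenstern [6]. Griewank and Walther [7] give the style of cost model used here.

Paying for additions in advance is also a known idea. Smeding and Vákár [8] use it in an amortized analysis of sparse run-time cotangents, mechanized in Agda. They use mutable updates to remove logarithmic factors, and their formal proof does not cover arrays. Radul et al. [9] prove work preservation through three transformations and a linear type system, for a language without array combinators. Because our lists exist only at compile time, we need no run-time sparse structure, monad or linear typing.

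**Array languages and staging.** Schenck et al. [10] recompute a body whenever the backward pass enters it, and observe that the overhead is proportional to the nesting depth. Figure 2 uses this strategy. They handle the free variables of a map with accumulators, whereas we sum columns, as [1] does, but only the columns indexed by $U$.

Binding residual computations to fresh names is standard in partial evaluation [11]. Wang et al. [12] stage a continuation-based reverse mode, and symbolic zeros are familiar from systems such as JAX. What we add is the count in Lemma 4.1, which combines these ideas into an explicit bound for pure code in the model of [1].

## 8 Conclusion

The macro of [1] is correct by one invariant on its continuations (§5). Running it at compile time on lists of terms reduces its cost analysis to three inequalities per operation (§4). Under the conventions of §4.2, and up to a term linear in the input size, the resulting factor is $5p+7$. This meets the stated factor $4\cdot3^p$ for every $p\ge1$, while at $p=0$ the printed bound is false (§6).

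## References

[1] M. Huot and A. Shaikhha. Denotationally correct, purely functional, efficient reverse-mode automatic differentiation. arXiv:2212.09801, 2022.

[2] B. A. Pearlmutter and J. M. Siskind. Reverse-mode AD in a functional framework: Lambda the ultimate backpropagator. *ACM TOPLAS* 30(2), 2008.

[3] C. Elliott. The simple essence of automatic differentiation. *PACMPL* 2 (ICFP), 2018.

[4] M. Vákár and T. Smeding. CHAD: Combinatory homomorphic automatic differentiation. *ACM TOPLAS*, 2022. arXiv:2103.15776.

[5] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science* 22, 317–330, 1983.

[6] J. Morgenstern. How to compute fast a function and all its derivatives: a variation on the theorem of Baur–Strassen. *SIGACT News* 16(4), 1985.

[7] A. Griewank and A. Walther. *Evaluating Derivatives*, 2nd edition. SIAM, 2008.

[8] T. Smeding and M. Vákár. Efficient CHAD. *PACMPL* 8 (POPL), 2024. arXiv:2307.05738.

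[9] A. Radul, A. Paszke, R. Frostig, M. J. Johnson and D. Maclaurin. You only linearize once: Tangents transpose to gradients. *PACMPL* 7 (POPL), 2023. arXiv:2204.10923.

[10] R. Schenck, O. Rønning, T. Henriksen and C. E. Oancea. AD for an array language with nested parallelism. *SC22*, 2022. arXiv:2202.10297.

[11] N. D. Jones, C. K. Gomard and P. Sestoft. *Partial Evaluation and Automatic Program Generation*. Prentice Hall, 1993.

[12] F. Wang, D. Zheng, J. Decker, X. Wu, G. M. Essertel and T. Rompf. Demystifying differentiable programming: Shift/reset the penultimate backpropagator. *PACMPL* 3 (ICFP), 2019.
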